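\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ind}{\mathsf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\tmix}{t_{\mathrm{mix}}}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}
\title{Sharp thresholds and mixing times of importance-tempered MCMC with heavy-tailed targets}
\author{Claude}
\date{Autonomous unpublished manuscript}
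\maketitle

\begin{abstract}
We consider the continuous-time Markov chain obtained by running random-walk Metropolis on a tempered density $\pi^\beta$ on $\R^d$ and using the importance weights as mean holding times. For smooth radial targets with tails of order $\|x\|^{-\gamma}$, Zhou proved that this chain is uniformly ergodic exactly when $d/\gamma<\beta<(\gamma-2)/\gamma$. We remove the symmetry and smoothness assumptions from this theorem and make it quantitative. For bounded perturbations of convex measures, with acceptance probability bounded below, the upper threshold is determined by the direction of slowest decay. For convex measures we also bound the spectral gap and the worst-case mixing time explicitly. Proposals of tail index $\alpha<2$ move the threshold to $(\gamma-\alpha)/\gamma$, so that every $\gamma>d$ can be treated. For $t$-distributions and Gaussian steps of size $O(1/d)$, we determine the worst-case mixing time up to a constant factor, uniformly in the dimension, the step size and $\beta$. The formula reveals a second transition, at $\beta=(\gamma-4)/\gamma$.
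\end{abstract}

\section{Introduction}

\subsection{Importance-tempered random-walk Metropolis algorithms}

Let $\Pi$ be a distribution on $\R^d$ with a positive density $\pi$, and fix $\beta\in(0,1)$ with $\int\pi^\beta<\infty$. We write $\mu$ for the probability density proportional to $\pi^\beta$, and also for the corresponding measure. The random-walk Metropolis (RWM) chain $(X_i)_{i\ge0}$ for $\mu$ proposes $y=x+\sigma Z$ from the state $x$, where $Z$ has a symmetric density $\kappa$, and moves to $y$ with probability $1\wedge\{\mu(y)/\mu(x)\}$. Importance tempering \cite{jennison,gramacy} then estimates $\int f\,\dd\Pi$ by
\[
\frac{\sum_{i<n}f(X_i)w(X_i)}{\sum_{i<n}w(X_i)},\qquad\text{where } w=\pi/\mu\propto\pi^{1-\beta}.
\]
As in \cite{zanella}, the weighted sample can be represented by a continuous-time chain $(Y_t)_{t\ge0}$, which visits $X_0,X_1,\dots$ in turn and stays at $X_i$ for an exponential time with mean $w(X_i)$. Its stationary distribution is $\Pi$.

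Zhou \cite[Theorem 1]{zhou} showed that $(Y_t)$ can be uniformly ergodic even for heavy-tailed targets. Suppose that $\pi$ is radial, twice continuously differentiable with suitable derivative bounds, and of order $\|x\|^{-\gamma}$ at infinity. Suppose also that $Z$ has identity covariance and a finite third moment, and that $\kappa$ is continuous and positive at zero. Then uniform ergodicity is equivalent to
\begin{equation}\label{eq:window}
d/\gamma<\beta<(\gamma-2)/\gamma .
\end{equation}
The proof expands the drift of a radial Lyapunov function and gives no rate of convergence. For $t$-distributions, \cite[Theorem 3]{zhou} reduces the spectral gap to that of the chain restricted to a ball, and leaves a lower bound on the latter open.

\subsection{Main results}

Our first result, Theorem~\ref{th:ergodic}, concerns any density within a constant factor of $V^{-\gamma}$, where $V$ is convex and $\gamma>d$. Such a density may be discontinuous or multimodal, and it may decay at different rates in different directions. If the acceptance probability is bounded below, then $(Y_t)$ is uniformly ergodic for $d/\gamma<\beta<1-2/\gamma_*$, where $\gamma_*\ge\gamma$ is the slowest decay exponent of $\pi$. No moment of $Z$ is needed. When $Z$ has finite variance, the upper threshold is sharp. This theorem contains Zhou's.

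The interval \eqref{eq:window} is empty when $\gamma\le d+2$, as it is for the Cauchy distribution. Theorem~\ref{th:heavy} shows that, for proposals of tail index $\alpha\in(0,2)$, the exact condition becomes $d/\gamma<\beta<(\gamma-\alpha)/\gamma$.

We then turn to the mixing time $\tmix$ from the worst initial state, which is finite exactly when the chain is uniformly ergodic. Theorem~\ref{th:convex} bounds $\tmix$ and the global spectral gap explicitly for $\pi\propto V^{-\gamma}$. Theorem~\ref{th:student} treats the $t$-distribution with $m$ degrees of freedom and Gaussian proposals with $\sigma=O(1/d)$. With $\gamma=d+m$ and $p=\gamma(1-\beta)$, condition \eqref{eq:window} reads $2<p<m$, and we prove that throughout this range
\begin{equation}\label{eq:student}
\tmix\asymp\frac{d}{\sigma^2(m-p)}\left[\frac1{p-2}+\int_1^{\sqrt d}u^{p-5}\,\dd u\right].
\end{equation}
The two ends of \eqref{eq:window} appear as the two poles of this expression, and its growth in $d$ changes at $p=4$. For fixed $p<4$, it follows that the spectral gap has exact order $\sigma^2/d$.

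\subsection{Related works}

The closest work is \cite{zhou}. The diffusion counterpart of $(Y_t)$ goes back to \cite{stramer,roberts}. Fort and Roberts \cite{fort} proved its uniform ergodicity for polynomial tails, and Mijatovi\'c and Xie \cite{mx} recently described all of its temperature regimes for smooth targets asymptotic to a multiple of $\|x\|^{-\gamma}$. For convex measures, $L^2$ convergence of that diffusion is tied to the weighted Poincar\'e inequalities of Bobkov and Ledoux \cite{bl}. Bertazzi and Vasdekis \cite{bv} give qualitative sufficient conditions for uniform ergodicity of general time-changed processes. Theorem~\ref{th:heavy} has precedents in the polynomial rates of RWM with heavy-tailed proposals \cite{jr} and in the ergodic theory of one-dimensional time-changed stable processes \cite{cw,wang}.

Uniform ergodicity can also be achieved by mapping $\R^d$ to a bounded space \cite{yang,grazzi,bm}; see \cite{mfy} for mixing bounds. Those results concern different samplers.

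Several of our tools are borrowed. We use the isoperimetric inequality of Chandrasekaran, Deshpande and Vempala \cite{cdv}, the conductance method of Lov\'asz and Simonovits \cite{ls}, and the overlap estimate for Metropolis kernels of Andrieu et al.\ \cite{alpw}. The passage from hitting times to mixing times follows \cite{ps,bhp}. The truncation argument in Proposition~\ref{prop:general} and the weighted estimate in the proof of Theorem~\ref{th:ergodic}(iii) adapt the methods of Stampacchia \cite{stampacchia} and Agmon \cite{agmon} for elliptic equations.

\section{Analysis of importance-tempered RWM}

\subsection{Theoretical set-up}

Let $q(z)=\sigma^{-d}\kappa(z/\sigma)$, and let $\cT$ be the transition kernel of $(X_i)$. Accepted moves have density
\[
k(x,y)=q(y-x)\min\{1,\mu(y)/\mu(x)\}.
\]
The measure $J(\dd x,\dd y)=\mu(\dd x)\cT(x,\dd y)$ is symmetric, and $(Y_t)$ has generator $w^{-1}(\cT-I)$. The chain does not explode. Indeed, $\sum_iw(X_i)=\infty$ almost surely from $\mu$-almost every state, by stationarity. This extends to every state because the first accepted move has a density.

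The semigroup $(P_t)$ of $(Y_t)$ is self-adjoint on $L^2(\Pi)$, with Dirichlet form
\[
\cE(f,g)=\frac12\iint[f(x)-f(y)][g(x)-g(y)]\,J(\dd x,\dd y).
\]
For bounded $f,g$ this equals $\int(f-\cT f)g\,\dd\mu$. Put $\cE(f)=\cE(f,f)$ and
\[
\Gap=\inf_{0<\Var_\Pi(f)<\infty}\frac{\cE(f)}{\Var_\Pi(f)},\qquad
\tmix=\inf\Big\{t\colon\sup_x d_{\mathrm{TV}}(P_t(x,\cdot),\Pi)\le\tfrac14\Big\}.
\]
The worst-case distance at any time $t>n\,\tmix$ is at most $2^{-n}$, so uniform ergodicity is equivalent to $\tmix<\infty$. In stationarity, one unit of time corresponds on average to one iteration.

We write $\cB_r=\{x\colon\|x\|\le r\}$ and use $|\cdot|$ for the volume of a set. The symbols $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds up to constant factors.

\subsection{Uniform ergodicity}

We work under the following conditions.

\begin{assumption}\label{ass:pi}
There are a convex function $V\colon\R^d\to(0,\infty)$ and constants $\gamma>d$, $A\ge1$ and $c>0$ such that $cV^{-\gamma}\le\pi\le AcV^{-\gamma}$.
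\end{assumption}

\begin{assumption}\label{ass:acc}
The acceptance probability satisfies $a:=\inf_x\int k(x,y)\,\dd y>0$.
\end{assumption}

Densities proportional to $V^{-\gamma}$ define convex measures in the sense of Borell \cite{borell}. A positive log-concave density has this form for every $\gamma$. Assumption~\ref{ass:acc} holds for every symmetric density $\kappa$ if $\sup_{\|x-y\|\le1}\pi(x)/\pi(y)<\infty$.

Integrability of $\pi$ forces the sublevel sets of $V$ to be bounded. Hence $V$ attains its minimum and grows at least linearly. In particular, $\int\pi^\beta<\infty$ for $\beta>d/\gamma$, and
\[
\gamma_*:=\liminf_{\|x\|\to\infty}\frac{-\log\pi(x)}{\log\|x\|}\in[\gamma,\infty].
\]

\begin{theorem}\label{th:ergodic}
Suppose that Assumptions~\ref{ass:pi} and~\ref{ass:acc} hold and that $d/\gamma<\beta<1$.
\begin{enumerate}
\item[(i)] If $\beta<1-2/\gamma_*$, then $(Y_t)$ is uniformly ergodic.
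\item[(ii)] If $\E\|Z\|^2<\infty$ and $\beta>1-2/\gamma_*$, then $\Gap=0$, and $(Y_t)$ is not uniformly ergodic.
\item[(iii)] If $\E\|Z\|^2<\infty$ and $\liminf_{\|x\|\to\infty}\|x\|^2\pi(x)^{1-\beta}>0$, then $(Y_t)$ is not uniformly ergodic.
\end{enumerate}
Part (iii) requires neither assumption: it holds for every positive density with $\int\pi^\beta<\infty$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:p1} in the supplement.
\end{proof}

For example, let $\pi(x)\propto(1+\sum_i|x_i|^{s_i})^{-\gamma}$ with all $s_i\ge1$. Both assumptions hold, and $\gamma_*=\gamma\min_is_i$. They also hold for any finite mixture of $t$-distributions, with arbitrary centres, scale matrices and degrees of freedom.

\begin{remark}
The targets in \cite[Theorem 1]{zhou} have the form $\pi(x)=e^{\psi(\|x\|)}$, with $\psi\in C^2$ and $r\psi'(r)\to-\gamma_*$. Then $\log\pi$ is Lipschitz, which gives Assumption~\ref{ass:acc}. Given $\beta>d/\gamma_*$, choose $\gamma\in(d/\beta,\gamma_*)$ and put $W=e^{-\psi/\gamma}$. The function $W(r)/r$ increases beyond some $r_0$, so
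\[
V(x)=1+\int_{r_0}^{\|x\|\vee r_0}\frac{W(s)}{s}\,\dd s
\]
is convex. By l'H\^opital's rule, $V(x)\asymp W(\|x\|)$, which gives Assumption~\ref{ass:pi}. Parts (i) and (iii) therefore contain the two directions of that theorem. Its remaining assertion, the necessity of $\beta>d/\gamma_*$, is the requirement that $\mu$ exist.
\end{remark}

The finite variance in parts (ii) and (iii) cannot be dropped, because heavier proposals change the threshold.

\begin{theorem}\label{th:heavy}
Suppose that $\pi(x)\asymp(1+\|x\|)^{-\gamma}$ and $\kappa(z)\asymp(1+\|z\|)^{-d-\alpha}$, where $\gamma>d$ and $0<\alpha<2$. For $d/\gamma<\beta<1$, the chain $(Y_t)$ is uniformly ergodic if and only if $\beta<(\gamma-\alpha)/\gamma$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:p2} in the supplement.
\end{proof}

\subsection{Mixing time and spectral gap bounds}

From now on we write
\[
b=\beta\gamma,\qquad p=(1-\beta)\gamma,
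\]
so that \eqref{eq:window} says $b>d$ and $p>2$. Proposition~\ref{prop:general} and Lemma~\ref{lm:local} in the supplement give explicit bounds for any proposal satisfying Assumption~\ref{ass:acc}. For Gaussian proposals they take the following form.

\begin{theorem}\label{th:convex}
Let $\pi\propto V^{-\gamma}$, where $V$ is convex and $\min V=1$, and let $\kappa$ be standard Gaussian. Suppose that Assumption~\ref{ass:acc} and \eqref{eq:window} hold. Let $v$ be the smallest number with $\mu(V\le v)\ge3/4$, and set
\[
D=\max\big\{\operatorname{diam}\{V\le2v\},\ \sigma\sqrt{2d/a}\big\},\qquad
\epsilon=1\wedge(p-2),\qquad \Xi=\sum_{i=1}^d\frac1{b-i}.
\]
Then $\sup w\le e^{p\Xi}$ and $v\le e^{4\Xi}$. For a universal constant $C$,
\[
\frac1{\Gap}\le C\,\frac{D^2\sup w}{a^4\sigma^2\epsilon},\qquad
\tmix\le C\,\frac{D^2\sup w}{a^4\sigma^2\epsilon}\left[d\log\frac D\sigma+\gamma\Big(\Xi+\frac1\epsilon\Big)\right].
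\]
\end{theorem}
\begin{proof}
See Section~\ref{sec:p3} in the supplement.
\end{proof}

\begin{remark}
Suppose that $\nabla\log\pi$ is $L$-Lipschitz and $\sigma^2=1/(Ld)$. Pairing $Z$ with $-Z$, as in \cite{alpw}, gives $a\ge\frac12\E e^{-L\sigma^2\|Z\|^2/2}\ge1/4$. If also $b\ge d+1$ and $V(x)\ge\|x\|/R$, then $e^\Xi\le ed$ and $\operatorname{diam}\{V\le2v\}\le4R(ed)^4$. For fixed $p$, the worst-case mixing time is then at most polynomial in $d$, $\gamma$ and $LR^2$. For a strongly log-concave target with condition number $\varkappa$, we may take $b=2d$ and $p=3$. Then $\Xi\le1$ and $D^2/\sigma^2\lesssim\varkappa d^2$, so $\tmix\lesssim\varkappa d^3\log(2\varkappa d)$.
\end{remark}

For $t$-distributions we obtain matching upper and lower bounds.

\begin{theorem}\label{th:student}
Fix $m>2$ and $\ell>0$. Let $\pi(x)\propto(1+\|x\|^2/m)^{-\gamma/2}$ with $\gamma=d+m$, and let $\kappa$ be standard Gaussian. There is $d_0$ such that, for all $d\ge d_0$ and all $\beta$ satisfying \eqref{eq:window}:
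\begin{enumerate}
\item[(i)] the estimate \eqref{eq:student} holds for every $0<\sigma\le\ell/d$;
\item[(ii)] $\Gap\lesssim\sigma^2/d$ and $\tmix\gtrsim d^3/\log d$ for every $\sigma>0$.
\end{enumerate}
The number $d_0$ and the implied constants depend only on $m$ and $\ell$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:p4} in the supplement.
\end{proof}

Since $\Gap\ge1/(4\tmix)$ by Lemma~\ref{lm:hit}, we have the following consequence.

\begin{corollary}
In the setting of Theorem~\ref{th:student}(i), fix $p\in(2,m)$. With constants that also depend on $p$,
\[
\sigma^2\tmix\asymp
\begin{cases}
d,&p<4,\\
d\log d,&p=4,\\
d^{p/2-1},&p>4.
\end{cases}
\]
If $p<4$, then $\Gap\asymp\sigma^2/d$.
\end{corollary}

The case $p<4$ includes all temperatures considered in \cite[Theorem 3]{zhou}. In this case $\sigma=1/d$ gives $\tmix\asymp d^3$, and no other choice of $(\sigma,\beta)$ gains more than a factor of order $\log d$. The slowdown for $p>4$ comes from the neighbourhood of the mode, where the weights have order $d^{p/2}$.

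\section{Concluding remarks}

The simulations in \cite{zhou} favour a value of $\beta$ a little below $(\gamma-2)/\gamma$. Formula \eqref{eq:student} gives a counterpart for the mixing time: $\gamma(1-\beta)$ should stay inside $(2,\min\{4,m\})$ and away from its endpoints.

Our bounds are in the clock of $(Y_t)$, which measures accumulated importance weight. They do not bound the number of iterations needed to return from a distant initial state. Theorem~\ref{th:ergodic} leaves the single value $\beta=1-2/\gamma_*$ undecided when the lower bound in part (iii) fails, and we do not claim that the powers of $d$ in Theorem~\ref{th:convex} are optimal.

\section*{Supplementary material}
All proofs are given in the supplement, which follows the references.

\clearpage
\begin{center}
{\Large Supplement to ``Sharp thresholds and mixing times of importance-tempered MCMC with heavy-tailed targets''}
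\end{center}
\appendix

\section{Proofs}

\subsection{Hitting times and occupation bounds}

We record two elementary facts. Expanding the products shows that, for bounded $u$ and $f$,
\begin{equation}\label{eq:ground}
\cE(u,uf^2)=\cE(uf)-\frac12\iint u(x)u(y)[f(x)-f(y)]^2J(\dd x,\dd y).
\end{equation}
Next, let $\nu$ be either $\Pi$ or $\mu$. Then
\begin{equation}\label{eq:median}
\Gap^{-1}\le H\quad\text{if}\quad\int f^2\dd\Pi\le H\cE(f)\ \text{ for all bounded } f\ge0\text{ with }\nu(f=0)\ge\tfrac12 .
\end{equation}
To see this, take a bounded $g$ with $\nu$-median $c$ and apply the hypothesis to $(g-c)_+$ and $(g-c)_-$, whose energies sum to at most $\cE(g)$. Unbounded $g$ are handled by truncation.

Let $\tau_G$ be the first time at which $Y_t\in G$, and put
\[
T_\eta=\sup\{\E_x\tau_G\colon x\in\R^d,\ \Pi(G^c)\le\eta\}.
\]
The next lemma is a version of results in \cite{ps,bhp} for our state space.

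\begin{lemma}\label{lm:hit}
We have $\Gap^{-1}\le T_{1/2}\le4\tmix$. For $\eta\in(0,1)$,
\[
\tmix\le8T_\eta+\Gap^{-1}\log(4/\sqrt\eta).
\]
In particular, $\tmix\le10T_{1/2}$.
\end{lemma}

\begin{proof}
Let $\Pi(G)\ge1/2$. For $t>\tmix$ we have $\inf_xP_t(x,G)\ge1/4$, so $\E_x\tau_G\le4t$. If $T_{1/2}<\infty$, then for $\varepsilon>0$ the function $u(x)=\varepsilon+\E_x\tau_G$ is bounded and satisfies $u-\cT u=w$ on $G^c$. For bounded $f$ vanishing on $G$, \eqref{eq:ground} with $f/u$ in place of $f$ gives
\[
\int\frac{f^2}u\,\dd\Pi=\cE(u,f^2/u)\le\cE(f).
\]
Let $\varepsilon\downarrow0$ and use \eqref{eq:median} to obtain $\Gap^{-1}\le T_{1/2}$.

For the upper bound, we may assume $\lambda=\Gap>0$. Put $s=\lambda^{-1}\log(4/\sqrt\eta)\ge1/\lambda$, and let $f=\ind_B-\Pi(B)$ for a Borel set $B$. If $s\le t<t'$, then $e^{-\theta t}-e^{-\theta t'}$ decreases in $\theta\ge\lambda$. By the spectral theorem,
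\[
\|P_tf-P_{t'}f\|_{L^2(\Pi)}\le\tfrac12(e^{-\lambda t}-e^{-\lambda t'}),\qquad \|P_tf\|_{L^2(\Pi)}\le\tfrac12e^{-\lambda t}.
\]
Telescoping over finite sets of times, and using the continuity of $t\mapsto P_tf(x)$, we see that $f^*=\sup_{t\ge s}|P_tf|$ has norm at most $e^{-\lambda s}/2=\sqrt\eta/8$. Hence $G=\{f^*\le1/8\}$ satisfies $\Pi(G^c)\le\eta$. The strong Markov property now gives
\[
|P_{8T_\eta+s}f(x)|\le\Prob_x(\tau_G>8T_\eta)+1/8\le1/4.\qedhere
\]
\end{proof}

Under Assumption~\ref{ass:acc}, fix positive constants $\rho,Q,\delta$ such that
\begin{equation}\label{eq:constants}
\Prob\{\sigma\|Z\|>\rho\text{ or }q(\sigma Z)>Q\}\le\frac a2,\qquad
\sup_{\|h\|\le\delta}\int[q(z)-q(z+h)]_+\,\dd z\le\frac a2 .
\end{equation}
They exist for every density $q$, since translation is continuous in $L^1$. The following proposition turns $L^2$ inequalities on bounded sets into a bound that holds from every initial state.

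\begin{proposition}\label{prop:general}
Suppose that Assumption~\ref{ass:acc} holds. Let $K_0\subset K_1\subset\cdots$ be compact sets covering $\R^d$, with $\mu(K_0)\ge3/4$ and $\mu_j:=\inf_{x\in K_j}\mu(x)>0$. Suppose that $H_j\ge2/a$ and
\begin{equation}\label{eq:local}
\int_{K_j+\cB_\rho}f^2\dd\mu\le H_j\cE(f)\quad\text{for all bounded } f\ge0\text{ with }\mu(f=0)\ge\tfrac12.
\end{equation}
Put $K_{-1}=\emptyset$, $w_j=\sup_{K_j\setminus K_{j-1}}w$ and $\underline w=1\wedge\inf_{K_0}w$. Then
\[
\Gap^{-1}\le\sum_jw_jH_j,\qquad
\tmix\le\sum_jw_jH_j\left[16+8\log\frac{4Q}{a^2\mu_j}+\log\frac8{\sqrt{\underline w}}\right].
\]
\end{proposition}

\begin{proof}
Since $w\le\sum_jw_j\ind_{K_j}$, the first bound follows from \eqref{eq:median}. Let $\eta=\underline w/4$ and $\Pi(G^c)\le\eta$. Then $\mu(G^c)\le\mu(K_0^c)+\eta/\underline w\le1/2$.

Fix $j$ and write $S=K_j$ and $H=H_j$. Let $N$ be the first index with $X_N\in G$. For $\theta\in(0,1)$, define
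\begin{equation}\label{eq:u}
u(x)=\E_x\sum_{i<N}\theta^i\ind_S(X_i),\qquad U=\sup u<\infty.
\end{equation}
Then $u=0$ on $G$, $u\le\ind_S+\cT u$, and $U=\sup_Su$ by the strong Markov property.

For $t\ge0$, let $f_t=(u-t)_+$ and $\phi(t)=\int_Sf_t\,\dd\mu$. We have
\begin{equation}\label{eq:energy}
\cE(f_t)\le\cE(u,f_t)\le\phi(t).
\end{equation}
The Cauchy--Schwarz inequality and \eqref{eq:local} give $\phi(t)^2\le\mu(S\cap\{u>t\})H\phi(t)$. Since $-\phi'(t)=\mu(S\cap\{u>t\})$ almost everywhere, we obtain $\phi(0)\le H$ and $\phi\le-H\phi'$. Thus $\phi(t)\le He^{-t/H}$, and a second use of \eqref{eq:local} yields
\begin{equation}\label{eq:decay}
\int_{S+\cB_\rho}f_t^2\,\dd\mu\le H^2e^{-t/H}.
\end{equation}

For $x\in S$, let $\nu_x$ be the measure $k(x,y)\,\dd y$ restricted to $\{y\colon\|y-x\|\le\rho,\ q(y-x)\le Q\}$. Its mass lies in $[a/2,1]$, it is supported on $S+\cB_\rho$, and $\nu_x\le(Q/\mu_j)\mu$. In particular $Q/\mu_j\ge a/2$, so $t=H\log\{4Q/(a^2\mu_j)\}$ is positive. For this $t$, \eqref{eq:decay} gives
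\[
\int f_t\,\dd\nu_x\le\Big(\int f_t^2\,\dd\nu_x\Big)^{1/2}\le\frac{aH}2.
\]
If $U\ge t$, then for $x\in S$,
\[
u(x)\le1+U-\int(U-u)\,\dd\nu_x\le1+U-\frac a2(U-t)+\frac{aH}2.
\]
Taking the supremum over $S$ shows that $U\le t+H+2/a\le t+2H$. This also holds if $U<t$. Letting $\theta\uparrow1$ and summing over $j$, we get
\[
\E_x\tau_G=\E_x\sum_{i<N}w(X_i)\le\sum_jw_jH_j\left[2+\log\frac{4Q}{a^2\mu_j}\right].
\]
Lemma~\ref{lm:hit} completes the proof.
\end{proof}

We verify \eqref{eq:local} using the following inequality \cite[Theorems 4 and 11]{cdv}. Let $\tilde\mu$ have density proportional to $V^{-b}$, where $V$ is positive and convex and $b>d$. If $S_1,S_2,S_3$ is a measurable partition of a convex body of diameter at most $D$, then
\begin{equation}\label{eq:iso}
\tilde\mu(S_3)\ge\frac{\operatorname{dist}(S_1,S_2)}D\min\{\tilde\mu(S_1),\tilde\mu(S_2)\}.
\end{equation}
Under Assumption~\ref{ass:pi}, the same holds for $\mu$ with $AD$ in place of $D$.

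\begin{lemma}\label{lm:local}
Suppose that Assumptions~\ref{ass:pi} and~\ref{ass:acc} hold and that $b>d$. Let $K$ be a convex body with $\mu(K)\ge3/4$, and let $D\ge\delta\vee\operatorname{diam}K$. For bounded $f\ge0$ with $\mu(f=0)\ge1/2$,
\[
\int_Kf^2\dd\mu\le\Big(\frac{48AD}{a\delta}\Big)^2\cE(f).
\]
\end{lemma}

\begin{proof}
If $\|x-y\|\le\delta$ and $\mu(x)\ge\mu(y)$, then by \eqref{eq:constants},
\[
\int k(x,z)\wedge k(y,z)\,\dd z\ge\int[q(z-x)\wedge q(z-y)]\Big[1\wedge\frac{\mu(z)}{\mu(x)}\Big]\dd z\ge\frac a2.
\]
So $d_{\mathrm{TV}}(\cT(x,\cdot),\cT(y,\cdot))\le1-a/2$ whenever $\|x-y\|\le\delta$. Given a set $E$ with $\mu(E)\le1/2$, put
\[
S_1=\{x\in K\cap E\colon\cT(x,E^c)<a/4\},\qquad S_2=\{x\in K\setminus E\colon\cT(x,E)<a/4\},
\]
and $S_3=K\setminus(S_1\cup S_2)$. Points of $S_1$ and $S_2$ are at least $\delta$ apart. Since $\mu(K\setminus E)\ge1/4\ge\mu(K\cap E)/2$, both sets have measure at least $\mu(K\cap E)/2-\mu(S_3)$. Hence \eqref{eq:iso} gives $\mu(S_3)\ge\delta\mu(K\cap E)/(4AD)$, and therefore
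\[
\iint_{K\times\R^d}|\ind_E(x)-\ind_E(y)|\,J(\dd x,\dd y)\ge\frac a4\mu(S_3)\ge\Phi\,\mu(K\cap E),\qquad\Phi=\frac{a\delta}{16AD}.
\]
Take $E=\{f^2>s\}$ and integrate over $s>0$. Use $|f(x)^2-f(y)^2|\le2f(x)|f(x)-f(y)|+|f(x)-f(y)|^2$. With $X=\int_Kf^2\dd\mu$, the result is
\[
\Phi X\le2\sqrt{2X\cE(f)}+2\cE(f)\le\frac\Phi2X+\Big(\frac4\Phi+2\Big)\cE(f).
\]
Since $\Phi\le1/16$, it follows that $X\le9\Phi^{-2}\cE(f)$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:ergodic}}\label{sec:p1}

\begin{proof}
For parts (i) and (ii), translate the space and multiply $V$ by a constant so that $V(0)=\min V=1$. Convexity gives
\begin{equation}\label{eq:homothety}
\{V\le t\}\subset\frac{t-1}{s-1}\{V\le s\},\qquad1<s\le t.
\end{equation}

\medskip\noindent\textit{Part (i).}
Choose $\gamma'<\gamma_*$ with $\gamma'(1-\beta)>2$. Then $V(x)\gtrsim\|x\|^{\gamma/\gamma'}$. Let $K_j=\{V\le2^jv\}$, with $v$ large enough that $\mu(K_0)\ge3/4$. Applied to $K_j+\cB_\rho$, Lemma~\ref{lm:local} gives \eqref{eq:local} with $H_j\lesssim2^{2j\gamma/\gamma'}$. Moreover, $w_j\lesssim2^{-jp}$ and $\mu_j\gtrsim2^{-jb}$. Since $p>2\gamma/\gamma'$, the series in Proposition~\ref{prop:general} converge.

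\medskip\noindent\textit{Part (ii).}
The hypothesis implies $\gamma_*<\infty$. Let $h(r)=\min_{\|x\|=r}V(x)$ and $K(r)=\{V\le h(r)\}$. Take $r$ so large that $h(r)\ge2$ and $\Pi(\cB_r)\ge1/2$. Along each ray, $V$ increases strictly once it exceeds $1$. Hence $K(r)\subset\cB_r$ and $K(r)\subset K(4r)$. By \eqref{eq:homothety} and $b>d$,
\[
\mu(\cB_r^c)\lesssim\sum_{j\ge0}[2^jh(r)]^{-b}\,|\{V\le2^{j+1}h(r)\}|\lesssim h(r)^{-b}|K(r)|.
\]
Choose $x_0\in K(4r)$ with $\|x_0\|=4r$. The set $\frac34x_0+\frac14K(4r)$ lies in $K(4r)\cap\{\|x\|\ge2r\}$, so
\[
\Pi(\|x\|\ge2r)\gtrsim h(4r)^{-\gamma}|K(r)|.
\]
The function $f(x)=1\wedge(\|x\|/r-1)_+$ satisfies
\[
\cE(f)\le\sigma^2r^{-2}\,\E\|Z\|^2\,\mu(\cB_r^c),\qquad\Var_\Pi(f)\ge\tfrac12\Pi(\|x\|\ge2r).
\]
If $\Gap>0$, it follows that $h(4r)^\gamma\gtrsim r^2h(r)^{\beta\gamma}$. Since $\gamma_*=\gamma\liminf_{r\to\infty}\log h(r)/\log r$, this gives $\gamma_*\ge2+\beta\gamma_*$, contrary to the hypothesis. So $\Gap=0$, and $\tmix=\infty$ by Lemma~\ref{lm:hit}.

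\medskip\noindent\textit{Part (iii).}
Put $\alpha=2$ and $\theta=1/(1-\beta)$; the argument will be reused with other values. We can choose $R\ge1$ such that $\Pi(\cB_R)\ge1/2$ and
\begin{equation}\label{eq:three}
\begin{gathered}
w(x)\gtrsim\|x\|^{-\alpha}\ \text{ on }\cB_R^c,\qquad\int\|x\|^{2\theta}\,\dd\Pi=\infty,\\
\int_{\|z\|\le4r}\|z\|^2q(z)\,\dd z\lesssim r^{2-\alpha}\ \text{ for }r\ge R.
\end{gathered}
\end{equation}
Suppose that $\tmix<\infty$. For $s>0$, let $u(x)=\E_x\exp(-s\tau_{\cB_R})$. Lemma~\ref{lm:hit} and Jensen's inequality give $e^{-4s\tmix}\le u\le1$. Conditioning on the first iteration gives $\cT u-u=swu$ on $\cB_R^c$.

Write $\langle x\rangle=\|x\|\vee R$. For $n>R$, put
\[
f(x)=(\langle x\rangle\wedge n)^\theta,\qquad g=uf,\qquad\cI_n=\int_{\cB_R^c}g^2\,\dd\Pi<\infty.
\]
For every fixed $s$, we have $\cI_n\to\infty$ as $n\to\infty$. By \eqref{eq:ground} and the symmetry of $J$,
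\begin{equation}\label{eq:agmon}
s\cI_n-R^{2\theta}\le-\cE(u,uf^2)\le\iint_{\|x\|>\langle y\rangle}u(x)u(y)[f(x)-f(y)]^2J(\dd x,\dd y).
\end{equation}

First consider the part of this integral where $\|y\|\ge\|x\|/2$. There $\|x-y\|\le4\|y\|$ and $[f(x)-f(y)]^2\lesssim f(x)f(y)\|x-y\|^2/\|x\|^2$. The integrand is thus at most a constant times
\[
\|x-y\|^2\big[g(x)^2\langle x\rangle^{-2}+g(y)^2\langle y\rangle^{-2}\big].
\]
By symmetry and \eqref{eq:three}, this part is $\lesssim\int g^2\langle x\rangle^{-\alpha}\dd\mu$. So it is at most $C_1(\cI_n+1)$, where $C_1$ depends on neither $s$ nor $n$.

The part where $\|y\|<\|x\|/2$ is at most $\int_{\cB_R^c}f(x)^2\,\Prob(\sigma\|Z\|>\|x\|/2)\,\mu(\dd x)$. Since $Z$ has finite variance, the probability is $o(\|x\|^{-2})$. It is therefore at most $u(x)^2w(x)$ outside a ball that depends on $s$ but not on $n$. So this part is at most $\cI_n+C(s)$.

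With $s=C_1+2$, inequality \eqref{eq:agmon} shows that $\cI_n$ is bounded, which is a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{th:heavy}}\label{sec:p2}

\begin{proof}
Assumption~\ref{ass:acc} holds because $\pi(x)\asymp\pi(y)$ for $\|x-y\|\le1$. The condition $\beta<(\gamma-\alpha)/\gamma$ is the same as $p>\alpha$.

Suppose that $p>\alpha$. Let $K_j=\cB_{2^jr_0}$, where $r_0\ge\rho\vee1$ and $\mu(K_0)\ge3/4$. Let $f$ be as in \eqref{eq:local}, and let $\bar f_j$ be its Lebesgue average over $K_j$. On $K_j\times K_j$ we have $\mu(x)k(x,y)\gtrsim2^{-j(b+d+\alpha)}$, so
\[
\frac1{|K_j|}\int_{K_j}(f-\bar f_j)^2\dd x\lesssim2^{j(b-d+\alpha)}\cE(f).
\]
The same bound follows for $(\bar f_j-\bar f_{j-1})^2$. Also $\bar f_0^2\lesssim\cE(f)$, because $K_0\cap\{f=0\}$ has $\mu$-measure at least $1/4$, and hence volume bounded below. Summing a geometric series gives $\int_{K_j}f^2\dd x\lesssim2^{j(b+\alpha)}\cE(f)$. Consequently,
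\[
\int_{K_j+\cB_\rho}f^2\dd\mu\lesssim\sum_{i\le j+1}2^{-ib}\int_{K_i}f^2\dd x\lesssim2^{j\alpha}\cE(f).
\]
Since $w_j\lesssim2^{-jp}$ and $\mu_j\gtrsim2^{-jb}$, Proposition~\ref{prop:general} gives $\tmix<\infty$.

Suppose now that $p\le\alpha$. Then \eqref{eq:three} holds with $2\theta=\gamma-d$. We repeat the proof of Theorem~\ref{th:ergodic}(iii), changing only the estimate for $\|y\|<\|x\|/2$. In that region $\mu(x)q(y-x)\lesssim\|x\|^{-\gamma-d}$, so its contribution to \eqref{eq:agmon} is at most a constant times
\[
\iint_{\|x\|>\langle y\rangle}[u(x)^2+u(y)^2]f(x)^2\|x\|^{-\gamma-d}\,\dd x\,\dd y.
\]
Integrating in $y$ shows that the term with $u(x)^2$ is $\lesssim\cI_n$. For the other term, use $f(x)^2\le f(y)^2(\|x\|/\langle y\rangle)^{\gamma-d}$ and integrate in $x$. The result is $\lesssim\int g(y)^2\langle y\rangle^{-\gamma}\dd y\lesssim\cI_n+1$. These constants do not depend on $s$ or $n$, so a large $s$ gives the same contradiction.
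\end{proof}

\subsection{Proof of Theorem~\ref{th:convex}}\label{sec:p3}

\begin{proof}
We may assume $V(0)=1$. We first recall the entropy bound
\begin{equation}\label{eq:entropy}
\int\log V\,\dd\mu\le\Xi
\end{equation}
from \cite{bmad,flm}, with a short proof. Put
\[
F(s)=\int V^{-s}\dd x=s\int_1^\infty t^{-s-1}|\{V\le t\}|\,\dd t.
\]
The left side of \eqref{eq:entropy} is $-F'(b)/F(b)=\E\log\Upsilon-1/b$, where $\Upsilon$ has density proportional to $t^{-b-1}|\{V\le t\}|$. By \eqref{eq:homothety}, $|\{V\le t\}|/(t-1)^d$ is non-increasing. Replacing the volume by $(t-1)^d$ therefore makes $\Upsilon$ stochastically larger. After this replacement $F(s)=d!/\prod_{i=1}^d(s-i)$, which proves \eqref{eq:entropy}.

Since $\mu(V\ge v)\ge1/4$, we get $\log v\le4\Xi$. Since $w=V^{-p}/\int V^{-p}\dd\mu$, Jensen's inequality gives $1\le\sup w\le e^{p\Xi}$.

For Gaussian proposals, \eqref{eq:constants} holds with $\rho=\sigma\sqrt{2d/a}$, $Q=\sigma^{-d}$ and $\delta=a\sigma$. Let $K_j=\{V\le2^jv\}$. By \eqref{eq:homothety}, $K_j+\cB_\rho$ has diameter at most $3\cdot2^jD$. Lemma~\ref{lm:local} thus allows
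\[
H_j=\big(144\cdot2^jD/(a^2\sigma)\big)^2.
\]
Also $\mu(0)\ge\mu(K_0)/|K_0|\ge\frac34D^{-d}$, and hence
\[
\mu_j\ge\tfrac34D^{-d}(2^jv)^{-b},\qquad w_j\le2^{-p(j-1)_+}\sup w,\qquad\underline w\ge v^{-p}.
\]
Since $1/a\le(D/\sigma)^2$, the bracket in Proposition~\ref{prop:general} is $\lesssim d\log(D/\sigma)+\gamma(\Xi+j+1)$. Finally,
\[
\sum_{j\ge0}4^j2^{-p(j-1)_+}\lesssim\epsilon^{-1},\qquad\sum_{j\ge0}(j+1)4^j2^{-p(j-1)_+}\lesssim\epsilon^{-2}.
\]
All implied constants are universal, and both bounds follow.
\end{proof}

\subsection{Proof of Theorem~\ref{th:student}}\label{sec:p4}

We use the following bounds of Amos \cite{amos} for modified Bessel functions. For $\nu\ge0$ and $z>0$,
\begin{equation}\label{eq:amos}
\frac z{\nu+1+\sqrt{z^2+(\nu+1)^2}}\le\frac{I_{\nu+1}(z)}{I_\nu(z)}\le\frac z{\nu+\sqrt{z^2+\nu^2}}.
\end{equation}

\begin{proof}
All constants depend only on $m$ and $\ell$, and $d$ is taken sufficiently large. Dividing $x$ and $\sigma$ by $\sqrt m$, we may assume $\pi(x)\propto(1+\|x\|^2)^{-\gamma/2}$. In Steps 1--5 we assume $\sigma\le\ell/d$.

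Put $\xi=m-p$, so that $b=d+\xi\le2d$. We write radial functions in terms of $r=\|x\|$, and in one-step calculations we take $x=re_1$. The normalizing constants are beta functions, and
\[
w(r)=\frac{B(d/2,\xi/2)}{B(d/2,m/2)}(1+r^2)^{-p/2}\asymp\frac1\xi\Big(\frac d{1+r^2}\Big)^{p/2}.
\]
Define
\[
L(r)=\frac{r^3}{d+r^2},\qquad M=\frac1{\sigma^2}\int_1^\infty w(r)L(r)\,\dd r.
\]
Splitting the integral at $\sqrt d$ and substituting $r=\sqrt d/u$ shows that $M$ is comparable to the right side of \eqref{eq:student}. So we must prove $\tmix\asymp M$. Note that
\begin{equation}\label{eq:Mlower}
M\gtrsim\frac d{\xi\sigma^2},\qquad M\gtrsim\frac{w(0)}{d\sigma^2}.
\end{equation}

\medskip\noindent\textit{Step 1: Drift of the radius.}
Let $\Delta=\|X_1\|-r$. We claim that, for $r\ge1$ and each fixed $j\ge1$,
\begin{equation}\label{eq:drift}
\E_x|\Delta|^j\lesssim\sigma^j,\qquad|\E_x\Delta|\lesssim\sigma^2/L(r).
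\end{equation}
The first bound follows from
\begin{equation}\label{eq:radius}
\sigma Z_1\le\|x+\sigma Z\|-r\le\sigma Z_1+\sigma^2\|Z\|^2/(2r).
\end{equation}
For the second, let $\nu=d/2-1$ and $\tilde I(z)=e^{-z}I_\nu(z)$. By the formula for the noncentral chi density, accepted moves of the radius have density
\[
\bar k(r,r')=\frac r{\sigma^2}\Big(\frac{r'}r\Big)^{d/2}e^{-(r'-r)^2/(2\sigma^2)}\,\tilde I\Big(\frac{rr'}{\sigma^2}\Big)\min\Big\{1,\Big(\frac{1+r^2}{1+r'^2}\Big)^{b/2}\Big\}.
\]
The identity $zI_\nu'=\nu I_\nu+zI_{\nu+1}$ and \eqref{eq:amos} give $-1\le z(\log\tilde I)'(z)\le\nu^2/(2z)$. The upper bound is at most $\ell^2$ for $z\ge r^2/(2\sigma^2)$. Hence, for $0<h\le r/2$,
\begin{align*}
\log\frac{\bar k(r,r+h)}{\bar k(r,r-h)}
&=\Big[\frac d2+O(1)\Big]\log\frac{r+h}{r-h}-\frac b2\log\Big(1+\frac{2rh+h^2}{1+r^2}\Big)\\
&=h\Big(\frac dr-\frac{br}{1+r^2}\Big)+O\Big(\frac hr+\frac{dh^2}{r^2}\Big)
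=O\Big(\frac h{L(r)}+\frac{dh^2}{r^2}\Big).
\end{align*}
The last step uses $b-d\le m$ and $1/L(r)=d/r^3+1/r$. Pair the increments $h$ and $-h$, and use $|s-s'|\le(s+s')|\log(s/s')|$. This gives
\[
|\E_x\Delta|\lesssim\frac{\E_x\Delta^2}{L(r)}+\frac{d\,\E_x|\Delta|^3}{r^2}+\E_x\big[|\Delta|\ind_{\{|\Delta|>r/2\}}\big]
\lesssim\frac{\sigma^2}{L(r)}+\frac{d\sigma^3}{r^2}+\frac{\sigma^2}r.
\]
Since $d\sigma\le\ell$, we obtain \eqref{eq:drift}.

\medskip\noindent\textit{Step 2: Lower bound on $\tmix$.}
Define
\[
\omega(r)=w(r)\frac{(r-2)_+^3}{d+r^2},\qquad F(r)=\frac1{\sigma^2}\int_0^r\omega(s)\,\dd s.
\]
Then $\omega\le wL$, $|\omega'|\lesssim w$ and $F(\infty)\asymp M$. Also $w(r')\le w(r)(1+|r'-r|)^m$. For $r\ge1$, Taylor's formula and \eqref{eq:drift} give
\[
|\cT F-F|(x)\lesssim\sigma^{-2}w(r)\big\{L(r)|\E_x\Delta|+\E_x[\Delta^2(1+|\Delta|)^m]\big\}\lesssim w(r).
\]
For $r<1$, we have $F(r)=0$ and $0\le\cT F(x)\le\sigma^{-2}w(0)\,\E\|\sigma Z\|^4/d\lesssim w(r)$.

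Dynkin's formula therefore gives $\sup|P_tF-F|\le Ct$. For $t>\tmix$, we also have $|P_tF(x)-P_tF(0)|\le F(\infty)/2$. Letting $\|x\|\to\infty$ yields $F(\infty)\le F(\infty)/2+2Ct$. Thus $\tmix\gtrsim M$.

\medskip\noindent\textit{Step 3: Visits away from the origin.}
Under $\Pi$, $r^2$ is a ratio of independent $\chi^2_d$ and $\chi^2_m$ variables. We can therefore choose constants $c_1,C_1$ such that $\cR=[c_1\sqrt d,C_1\sqrt d]$ has probability at least $3/4$ and $4(m+4)c_1^2\le1$. The density of $r$ is $\lesssim d^{-1/2}$ on $\cR$.

Let $G$ be a set of radii with $\Pi(r\in G)\ge1/2$, and let $N$ be the first index with $\|X_N\|\in G$. In this step and the next we show that
\begin{equation}\label{eq:radialhit}
\sup_x\E_x\sum_{n<N}w(X_n)\lesssim M.
\end{equation}
Let $r_1\in(0,1/2]$ be the constant chosen in Step 4, and put $E_i=[r_1+i\sigma,r_1+(i+1)\sigma)$ for $i\ge0$. Since $|G\cap\cR|\gtrsim\sqrt d$, some $E_{i_*}$ meets $\cR$ and satisfies $|G\cap E_{i_*}|\gtrsim\sigma$.

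We have
\begin{equation}\label{eq:minor}
\bar k(r,r')\gtrsim1/\sigma\qquad\text{for } r,r'\ge r_1\text{ with }|r-r'|\le2\sigma.
\end{equation}
Indeed, $W=\|Z\|^2-Z_1^2$ is at most $2d$ with probability at least $1/2$. On this event, the radius $r'$ is proposed when $Z_1=(\sqrt{r'^2-\sigma^2W}-r)/\sigma$. This value has modulus at most $2+2\ell/r_1$, and its derivative in $r'$ is at least $1/\sigma$. The proposal is accepted with probability at least $e^{-b\sigma}\ge e^{-2\ell}$.

The density $\bar\mu$ of the radius under $\mu$ satisfies
\begin{equation}\label{eq:logder}
(\log\bar\mu)'(y)=\frac d{y(1+y^2)}-\frac1y-\frac{\xi y}{1+y^2}.
\end{equation}
So it varies by a bounded factor on $E_i\cup E_{i+1}$. Put $\mathfrak m_i=\mu(r\in E_i)$.

Let $u$ and $U$ be given by \eqref{eq:u} with $S=\{r\in E_i\}$. The function $u$ is radial; let $u_j$ be its Lebesgue average over the interval $E_j$. Since $u$ vanishes on $G$, \eqref{eq:minor} and Jensen's inequality give
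\[
\cE(u)\gtrsim\mathfrak m_{i_*}u_{i_*}^2+\sum_j\mathfrak m_j(u_{j+1}-u_j)^2.
\]
As in \eqref{eq:energy}, $\cE(u)\le\mathfrak m_iU$. By the Cauchy--Schwarz inequality, $u_i^2\lesssim\Lambda_iU$, where
\[
\Lambda_i=\sum_{j=i\wedge i_*}^{i\vee i_*}\frac{\mathfrak m_i}{\mathfrak m_j}\ge1.
\]
Moreover, \eqref{eq:minor} gives $U=\sup_Su\le1+(1-c)U+cu_i$ for a constant $c>0$. Hence $U\lesssim1+\sqrt{\Lambda_iU}$, and so $U\lesssim\Lambda_i$.

It remains to estimate $\Lambda_i$. For $r\in E_i$ and $r_*\in E_{i_*}\cap\cR$, we claim that
\begin{equation}\label{eq:Lambda}
\Lambda_i\lesssim1+\frac{\bar\mu(r)}\sigma\left|\int_r^{r_*}\frac{\dd y}{\bar\mu(y)}\right|\lesssim\frac{L(r)}\sigma.
\end{equation}
The first inequality compares a sum with an integral. For the second, note that $L(r)\gtrsim1/d\gtrsim\sigma$. By \eqref{eq:logder}, $\bar\mu$ varies by a bounded factor on $\cR$, and $\bar\mu(r)\lesssim\bar\mu(y)$ for $c_1\sqrt d\le y\le r$. This settles the case $r\ge c_1\sqrt d$, in which $L(r)\asymp r$.

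For the other case, put $\varphi(y)=y^3/(d\bar\mu(y))$. On $[r_1,c_1\sqrt d]$ we have $2(m+4)(1+y^2)\le d$, so
\[
-\varphi'(y)\ge\varphi(y)\Big[\frac d{y(1+y^2)}-\frac{m+4}y\Big]\ge\frac{y^2}{2(1+y^2)\bar\mu(y)}\gtrsim\frac1{\bar\mu(y)}.
\]
Also $\int_{\cR}\dd y/\bar\mu(y)\lesssim\varphi(c_1\sqrt d)$. For $r<c_1\sqrt d$, the integral in \eqref{eq:Lambda} is thus $\lesssim\varphi(r)\asymp L(r)/\bar\mu(r)$. This proves the claim.

Let $\theta\uparrow1$ in \eqref{eq:u} and sum over $i$. For $g(r)=w(r)$ and for $g(r)=r^{-5}$, we obtain
\begin{equation}\label{eq:outer}
\sup_x\E_x\sum_{n<N}g(\|X_n\|)\ind_{\{\|X_n\|\ge r_1\}}\lesssim\frac1{\sigma^2}\int_{r_1}^\infty g(r)L(r)\,\dd r.
\end{equation}
The right side is $\lesssim M$ in the first case, by \eqref{eq:Mlower}, and $\lesssim1/(d\sigma^2)$ in the second.

\medskip\noindent\textit{Step 4: Visits near the origin.}
Let $r\le2$ and $\zeta=\|x+\sigma Z\|^2-r^2=2\sigma rZ_1+\sigma^2\|Z\|^2$. The acceptance probability $\mathsf a(\zeta)$ is a $d$-Lipschitz function of $\zeta$, and $\mathsf a(\zeta)\ge e^{-d\zeta_+}$. Restricting to the event $\{|Z_1|\le1,\ d/2\le\|Z\|^2\le2d\}$ gives $\E[\|Z\|^2\mathsf a(\zeta)]\ge c_0d$, where $c_0>0$ depends only on $\ell$. Pairing $Z_1$ with $-Z_1$ gives $|\E[Z_1\mathsf a(\zeta)]|\le2d\sigma r$. Therefore
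\[
\E[\zeta\mathsf a(\zeta)]\ge d\sigma^2(c_0-4r^2),\qquad\E\zeta^2\lesssim\sigma^2.
\]
Set $r_1=\min\{1/2,\sqrt{c_0/8}\}$ and $\psi(x)=-(1-\|x\|^2)_+^2$. As a function of $\|x\|^2$, $\psi$ has a $2$-Lipschitz derivative, so
\[
(\cT\psi-\psi)(x)\ge2(1-r^2)_+\,d\sigma^2(c_0-4r^2)-C\sigma^2\qquad\text{for }r\le2.
\]
For $r>2$, \eqref{eq:radius} gives $(\cT\psi-\psi)(x)\ge-\Prob(\sigma Z_1<-r/2)\ge-C\sigma^5r^{-5}$. For large $d$, these bounds combine to
\[
\cT\psi-\psi\ge d\sigma^2\big[c\,\ind_{\{r<r_1\}}-Cr^{-5}\ind_{\{r\ge r_1\}}\big].
\]
Apply optional stopping at $N\wedge n$ and let $n\to\infty$. Since $-1\le\psi\le0$, \eqref{eq:outer} with $g(r)=r^{-5}$ shows that the expected number of visits to $\{r<r_1\}$ before $N$ is $\lesssim1/(d\sigma^2)$. Their expected total weight is $\lesssim w(0)/(d\sigma^2)\lesssim M$. Together with \eqref{eq:outer} for $g=w$, this proves \eqref{eq:radialhit}.

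The process $\|Y_t\|$ is itself a reversible jump chain, and the proof of Lemma~\ref{lm:hit} applies to it without change. Its mixing time is therefore $\lesssim M$.

\medskip\noindent\textit{Step 5: Mixing of the direction.}
If $Y_0=0$, the law of $Y_t$ is rotation invariant and Step 4 suffices. Otherwise, condition on the path of $\|Y_t\|$. Acceptance probabilities and holding times depend only on radii. The direction therefore performs a random walk on the sphere, in which a move from radius $r$ to radius $r'$ has transition density proportional to $\exp(z\,\vartheta^\top\vartheta')$, with $z=rr'/\sigma^2$.

By the Funk--Hecke formula, this kernel multiplies spherical harmonics of degree $j$ by $I_{\nu+j}(z)/I_\nu(z)$. By \eqref{eq:amos}, the multiplier lies in $[0,(1+\nu/z)^{-j}]$. Call an accepted move \emph{good} if both of its radii lie in $\cR'=[c_1\sqrt d/2,2C_1\sqrt d]$. For a good move, the multiplier is at most $e^{-c_2\sigma^2j}$, for a constant $c_2>0$.

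The harmonics of degree $j$ form a space of dimension at most $d^j$. So, after $n_0=\lceil\log d/(c_2\sigma^2)\rceil$ good moves, the conditional law of the direction has $\chi^2$-divergence at most $\sum_{j\ge1}d^{j}d^{-2j}\le2/d$ from the uniform law.

By \eqref{eq:radialhit}, the radius enters $\cR$ in expected time $\lesssim M$. By \eqref{eq:minor}, the acceptance probability on $\cR'$ is at least a constant $c_3>0$. Consider the next $n=\lceil2n_0/c_3\rceil$ iterations, stopped on leaving $\cR'$.

By \eqref{eq:drift}, the accumulated drift of the radius is $O(\log d/\sqrt d)$, and its martingale part has variance $O(\log d)$. Doob's inequality bounds the probability of leaving $\cR'$ by $O(\log d/d)$. Chebyshev's inequality for the compensated number of acceptances bounds the probability of staying in $\cR'$ with fewer than $n_0$ acceptances by $n/n_0^2=o(1)$. The expected duration of these iterations is $\lesssim n/\xi\lesssim M$, by \eqref{eq:Mlower}.

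Now take $t=CM$ with $C$ large. By Markov's inequality, at least $n_0$ good moves occur by time $t$ with probability at least $15/16$. By Step 4, the law of $\|Y_t\|$ is within $1/16$ of its stationary law. Hence
\[
\sup_xd_{\mathrm{TV}}(P_t(x,\cdot),\Pi)\le\frac1{16}+\sqrt{2/d}+\frac1{16}\le\frac14,
\]
which completes the proof of part (i).

\medskip\noindent\textit{Step 6: Arbitrary step sizes.}
Let $\sigma>0$ and $f(x)=\|x\|$. Under $\Pi$, $f$ is square integrable and $f/\sqrt d$ converges in law to a non-degenerate limit, so $\Var_\Pi(f)\gtrsim d$. By the symmetry of $J$ and the first inequality in \eqref{eq:radius},
\[
\cE(f)=\iint_{\|y\|<\|x\|}(\|x\|-\|y\|)^2J(\dd x,\dd y)\le\sigma^2.
\]
Thus $\Gap\lesssim\sigma^2/d$. If $\sigma^2\le20\log d/d^2$, Lemma~\ref{lm:hit} gives $\tmix\gtrsim d^3/\log d$.

If $\sigma^2>20\log d/d^2$, then, since $w(0)\ge1$, the chain leaves the origin at rate at most
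\[
\E(1+\sigma^2\|Z\|^2)^{-b/2}\le\Prob(\|Z\|^2<d/2)+(1+10\log d/d)^{-d/2}\lesssim d^{-3}.
\]
As $\Pi(\{0\})=0$, it follows that $\tmix\gtrsim d^3$. This proves part (ii).
\end{proof}

\end{document}
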